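# A Randomized SQP Algorithm for Finite Minimax Problems with Optimal Evaluation Cost in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical SQP iteration for a minimax problem with $m$ objective and constraint functions of $n$ variables uses $m$ gradients. We study how many are needed. The functions may be nonconvex and have $L$-Lipschitz gradients, the constraints are inequalities, and a feasible initial point with optimality gap at most $\Delta$ is given. A randomized feasible SQP algorithm is shown to find an $\varepsilon$-Fritz John point (an $\varepsilon$-KKT point if there are no constraints) with an expected number $O(m+m^{2/3}L\Delta/\varepsilon^2)$ of gradients of individual functions. It uses more function values than the classical method, but these do not affect the bound if $n$ values are priced as one gradient and $n\ge m^{2/3}$. With this pricing, for $m\ge2$, small $\varepsilon$ and sufficiently large $n$, we prove that the bound is optimal up to an absolute constant among all randomized algorithms, and that every deterministic algorithm has cost $\Omega(mL\Delta/\varepsilon^2)$. Multiplied by $n$, the same bounds give the optimal number of function values for derivative-free methods in this regime. Only evaluations are counted, and arithmetic is exact.

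## 1. Introduction

We study the inequality constrained finite minimax problem

$$\min_{x\in R^n}\ F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad j\in J,\tag{1}$$

where $I\neq\emptyset$ and $J$ partition $\{1,\dots,m\}$, and each $f_i$ has an $L$-Lipschitz gradient. Convexity is not assumed. In engineering design and in discretized semi-infinite problems, $m$ is large, and a gradient is often much more expensive than a function value. For example, it costs $n$ values when it is computed by finite differences.

For a feasible point $x$, put $c_i(x)=f_i(x)-F(x)$ for $i\in I$ and $c_i(x)=f_i(x)$ for $i\in J$, so that $c(x)\le0$. Let $\Sigma$ be the unit simplex of $R^m$. We call a feasible point $x$ *$\varepsilon$-stationary* if some $\lambda\in\Sigma$ satisfies

$$\Big\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad c(x)^T\lambda\ge-\frac{\varepsilon^2}{L}.\tag{2}$$

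For $\varepsilon=0$ these are the Fritz John conditions. They are equivalent to the KKT conditions if $J=\emptyset$ or if the Mangasarian–Fromovitz condition holds.

Sequential quadratic programming (SQP) methods of feasible direction type obtain a step from the subproblem

$$\min_{d,z}\ z+\tfrac12d^THd\quad\text{s.t.}\quad c_i(x)+\nabla f_i(x)^Td\le z,\quad i=1,\dots,m.\tag{3}$$

This is the subproblem of Wang and Luo [1], with their tilting parameter equal to one and without equality constraints. Their aim was to lower the cost of an iteration, and much related work has the same aim. In particular, working set and $\varepsilon$-active set methods [2–4] inspect all function values in order to select a few gradients. These rules do not guarantee a saving, because all $m$ functions may be nearly active.

To state what is known, let $\Delta$ bound the initial optimality gap, and write

$$T=\frac{L\Delta}{\varepsilon^2},\qquad M=m+m^{2/3}T.\tag{4}$$

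Methods based on (3) need $O(1+T)$ iterations, hence $O(m+mT)$ gradients; see [5, 6], and [7] for a recent feasible direction method. Finite difference methods use correspondingly $O(nm\varepsilon^{-2})$ scalar values [8]. The bound for the subgradient method does not involve $m$, but it has order $\varepsilon^{-4}$ and requires bounded gradients [9]. For the *mean* of $m$ functions, $O(m+\sqrt m\,T)$ gradients suffice [10]. For the maximum of *convex* functions, values and gradients are counted separately in [11, 12]. Recent sharp results on nonconvex–concave problems [13, 14] and on matrix games [15, 16] charge one unit for the gradient of the whole saddle function, which in our setting may involve all $m$ functions. We know of no earlier bound of order $\varepsilon^{-2}$ for (1) whose leading term is sublinear in $m$.

In this paper an algorithm may ask for a value $f_i(x)$ or a gradient $\nabla f_i(x)$ of one function at a time. We define

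$$\text{cost}=(\text{number of gradients})+\frac1n\,(\text{number of values}).\tag{5}$$

All other computation, including the solution of convex subproblems, is exact and free. We prove three results.

1. From a feasible initial point, a randomized SQP algorithm finds an $\varepsilon$-stationary point with $O(M)$ gradients in expectation. Its expected cost is $O(M)$ if $n\ge m^{2/3}$, even when all gradients are replaced by finite differences (Theorem 5).
2. If $m\ge2$, $T\ge C_0$ and $n\ge C_0M\ln M$, where $C_0$ is an absolute constant, then every randomized algorithm has worst-case expected cost $\Omega(M)$, even for $J=\emptyset$ (Theorem 9).
3. Under the same conditions, every deterministic algorithm has worst-case cost $\Omega(mT)$ (Theorem 11).

Thus, in high dimension, no deterministic active set rule improves the worst case of (3) by more than a constant factor. Randomization improves the leading term by the factor $m^{1/3}$, and by no more. The exponent comes from a simple balance: recomputing the Jacobian every $\rho$ steps takes $m/\rho$ gradients per step, and compensating for its age takes $\rho^2$ sampled gradients per step.

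Several ingredients come from earlier work. Sampling around stored gradients, with random renewal, is taken from variance reduction [17, 18]. Maximizing entropy over shrinking sets of multipliers is the idea of totally corrective boosting [19]. The exponent $2/3$ in our number of inner rounds, and the principle that a round either makes progress or learns part of the matrix, are due to Karmarkar, O'Carroll and Sidford [15]. We give a short argument of a different form, which allows sampled rows and an arbitrarily large known part of the matrix. The lower bounds use hidden chains of directions as in [20], the classical example of orthogonal linear functions (see [16, Theorem 4.1]), and, in the deterministic case, an adversary modeled on the one for finite sums in [21].

Section 2 describes the algorithm, and Section 3 proves its convergence and bounds its cost. Sections 4 and 5 contain the lower bounds for randomized and deterministic algorithms. Section 6 discusses what remains open.

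## 2. Description of the Algorithm

In Sections 2 and 3 we replace each $f_i(x)$ by $(L/\varepsilon^2)f_i(\varepsilon x/L)$. Then $L=\varepsilon=1$ and $\Delta=T$.

Let $\delta=1/(8\sqrt n)$. For a subspace $V$ with orthonormal basis $\{v_j\}$ and orthogonal projector $\Pi$, consider the vector

$$\sum_j\frac{f_i(x+\delta v_j)-f_i(x)}{\delta}\,v_j.\tag{6}$$

Each quotient differs from $\nabla f_i(x)^Tv_j$ by at most $\delta/2$. Hence (6) lies within $1/16$ of $\Pi\nabla f_i(x)$.

The *computed gradient* $a_i(x)$ is $\nabla f_i(x)$. In the derivative-free version it is instead the vector (6) for the coordinate basis of $R^n$. In both cases it costs one unit once $f_i(x)$ is known, and $\|a_i(x)-\nabla f_i(x)\|\le1/16$. We call a feasible point $x$ *terminal* if some $\lambda\in\Sigma$ satisfies

$$\Big\|\sum_i\lambda_ia_i(x)\Big\|\le\frac78,\qquad c(x)^T\lambda\ge-\frac14.\tag{7}$$

Clearly (7) implies (2).

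Choose $\rho\in[1,m^{1/3}]$, and set

$$\Lambda=1+\ln m,\quad K=\big\lceil144(\rho\Lambda)^{2/3}\big\rceil,\quad\beta=\Big\lceil\frac{(504\rho)^2}{K}\Big\rceil,\quad\kappa=\frac{4\Lambda}{K}.\tag{8}$$

**Algorithm 1.**

*Step 0.* Let $x=x^0$ be feasible.

*Step 1 (full Jacobian).* Set $\bar x=x$, and compute the matrix $B$ with rows $b_i^T=a_i(x)^T$. If $x$ is terminal, STOP.

*Step 2 (trial).* Run Algorithm 2. If it returns a direction $d$, set $x:=x+d$.

*Step 3 (renewal).* Toss a coin that shows heads with probability $m^{-1/3}$. If it shows heads, or if $\|x-\bar x\|>\rho$, go to Step 1. Otherwise go to Step 2.

A trial builds a subspace of dimension at most $2K$ on which (3) is solved. To *sample at* $\lambda\in\Sigma$ means to draw $\beta$ independent indices $i$ with distribution $\lambda$ and to average the vectors $a_i(x)-b_i$.

**Algorithm 2.**

*Step 0.* Set $k=0$ and $V_0=\{0\}$. Throughout, $\Pi_k$ is the orthogonal projector onto $V_k$, $\Pi_k^\perp$ is the complementary projector, and $\hat a_i^k$ is the vector (6) for $V_k$.

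*Step 1 (reduced quadratic program).* Let

$$Y_k=\Big\{\lambda\in\Sigma:\ c(x)^T\lambda\ge-\tfrac14,\ \Big\|\sum_i\lambda_i\hat a_i^k\Big\|\le\tfrac14\Big\}.\tag{9}$$

If $Y_k=\emptyset$, return the solution $d$ of

$$\min_{d\in V_k,\,z}\ z+\|d\|^2\quad\text{s.t.}\quad c_i(x)+(\hat a_i^k)^Td\le z,\quad i=1,\dots,m.\tag{10}$$

Otherwise, if $k=K$, return without a direction.

*Step 2 (first direction).* Let $\lambda^k$ minimize over $Y_k$ the function

$$\Theta_k(\lambda)=\sum_i\lambda_i\ln\lambda_i+\frac1{4\rho^2}\sum_i\lambda_i\|\hat a_i^k-\Pi_kb_i\|^2.\tag{11}$$

Sample at $\lambda^k$ to obtain $p^k$. Let $\mu^k$ minimize $\|\Pi_k^\perp(B^T\mu+p^k)\|$ over the convex set

$$Y_k'=\{\mu\in Y_k:\ \Theta_k(\mu)\le\Theta_k(\lambda^k)+\kappa\},\tag{12}$$

and put $s^k=\Pi_k^\perp(B^T\mu^k+p^k)$.

*Step 3 (correction).* Sample at $\mu^k$ to obtain $\hat p^k$, and put $g^k=\Pi_k^\perp(B^T\mu^k+\hat p^k)$.

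*Step 4 (update).* Set $V_{k+1}=V_k+\operatorname{span}\{s^k,g^k\}$. Extend the orthonormal basis of $V_k$ to $V_{k+1}$, and compute the new difference quotients. Set $k:=k+1$ and go to Step 1.

## 3. Global Convergence and Cost of the Algorithm

Before the scaling of Section 2, our assumptions read as follows.

(H 3.1) Each $f_i:R^n\to R$ has an $L$-Lipschitz gradient.

(H 3.2) The point $x^0$ is feasible, and $F(x)\ge F(x^0)-\Delta$ for every feasible $x$.

**Lemma 3.** *If $x$ is feasible and Algorithm 2 returns $d$, then $x+d$ is feasible and*

$$F(x)-F(x+d)\ge\frac1{100}+\frac14\|d\|^2\ge\frac1{10}\|d\|.\tag{13}$$

*Proof.* By duality, the optimal value of (10) is the maximum over $\Sigma$ of $c(x)^T\lambda-\frac14\|\sum_i\lambda_i\hat a_i^k\|^2$. Since $c(x)\le0$ and $Y_k=\emptyset$, this value is at most $-1/64$. As $d\in V_k$, for every $i$ we obtain

$$c_i(x)+\nabla f_i(x)^Td+\frac12\|d\|^2\le-\frac1{64}-\frac12\|d\|^2+\frac1{16}\|d\|\le-\frac3{256}-\frac14\|d\|^2.$$

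By (H 3.1), the left side is an upper bound for $f_i(x+d)-F(x)$ if $i\in I$, and for $f_i(x+d)$ if $i\in J$. □

**Lemma 4.** *Suppose that $x$ is feasible and not terminal, and that $\|x-\bar x\|\le\rho$. Then Algorithm 2 returns a direction with probability at least $1/2$.*

*Proof.* (1) *Sampling errors.* Let $A$ have rows $a_i(x)^T$, and put

$$\nu^k=p^k-(A-B)^T\lambda^k,\qquad\hat\nu^k=\hat p^k-(A-B)^T\mu^k,\qquad\omega=2\rho/\sqrt\beta.$$

The errors of rounds that are not executed are taken to be zero. Since $\|a_i(x)-b_i\|\le\rho+1/8$, each error has conditional mean zero and conditional mean square at most $\omega^2$. For the executed rounds, define

$$r^k=\Pi_k^\perp A^T\mu^k=g^k-\Pi_k^\perp\hat\nu^k,\qquad\mathcal G=\{k:\|r^k\|\le\Gamma\},\qquad\Gamma=1+28\rho\kappa+16\omega.$$

Whether $k\in\mathcal G$ is determined before the second sample of round $k$ is drawn. So the terms of the second sum below are martingale differences. By Markov's inequality, with probability at least $1/2$ we have both

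$$\sum_k\big(\|\nu^k\|^2+\|\hat\nu^k\|^2\big)\le8K\omega^2,\qquad\Big\|\sum_{k\in\mathcal G}\Pi_k^\perp\hat\nu^k\Big\|\le2\sqrt K\,\omega.\tag{14}$$

Assume that (14) holds and that no direction is returned, so that $Y_0,\dots,Y_K$ are nonempty. It suffices to show that $x$ is then terminal.

(2) *The potential.* Let $\tilde A$ have the rows $\tilde a_i=\hat a_i^K+\Pi_K^\perp a_i(x)$, and let $E=\tilde A-B$ have the rows $e_i$. Then

$$\Pi_k\tilde a_i=\hat a_i^k,\qquad\|\tilde a_i-a_i(x)\|\le\tfrac18,\qquad\|e_i\|\le2\rho.\tag{15}$$

In particular $Y_{k+1}\subseteq Y_k$ and $-\ln m\le\Theta_k\le1$. With $Q_k=\Pi_{k+1}-\Pi_k$,

$$\Theta_{k+1}(\lambda^{k+1})-\Theta_k(\lambda^k)=\big[\Theta_k(\lambda^{k+1})-\Theta_k(\lambda^k)\big]+\frac1{4\rho^2}\sum_i\lambda_i^{k+1}\|Q_ke_i\|^2.\tag{16}$$

Both terms on the right are nonnegative, and the left sides add up to at most $\Lambda$. Call round $k$ *good* if (16) is at most $\kappa$ and $\|\nu^k\|^2+\|\hat\nu^k\|^2\le32\omega^2$. By (8) and (14), at least $K/2$ rounds are good.

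Put $D(\lambda,\lambda')=\big(\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2\big)^{1/2}$. Up to an additive constant, $\Theta_k$ is the relative entropy with respect to a positive probability vector. The Pythagorean inequality for its minimizer over a closed convex set [22, Theorem 11.6.1], followed by $\ln\tau\le\tau-1$, gives

$$\Theta_k(\lambda)-\Theta_k(\lambda^k)\ge\sum_i\lambda_i\ln\frac{\lambda_i}{\lambda_i^k}\ge D(\lambda,\lambda^k)^2,\qquad\lambda\in Y_k.\tag{17}$$

(3) *Good rounds belong to $\mathcal G$.* Let $k$ be good, and write $\lambda'=\lambda^{k+1}$. By (12), (16) and (17),

$$\lambda'\in Y_k',\quad D(\lambda^k,\lambda')\le\sqrt\kappa,\quad D(\mu^k,\lambda')\le2\sqrt\kappa,\quad\sum_i\lambda_i'\|Q_ke_i\|^2\le4\rho^2\kappa.$$

For any $\lambda\in\Sigma$ we have $|\lambda_i-\lambda_i'|\le2\sqrt{\lambda_i'}\,|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|+(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. The Cauchy–Schwarz inequality therefore yields

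$$\|Q_kE^T(\lambda-\lambda')\|\le4\rho\sqrt\kappa\,D(\lambda,\lambda')+2\rho D(\lambda,\lambda')^2.\tag{18}$$

This is at most $6\rho\kappa$ for $\lambda=\lambda^k$, and at most $16\rho\kappa$ for $\lambda=\mu^k$.

The vector $s^k$ is the element of least norm of a convex set containing $\Pi_k^\perp(B^T\lambda'+p^k)$. Hence $\|s^k\|^2\le(s^k)^T(B^T\lambda'+p^k)$. Moreover, $s^k=Q_ks^k$ and

$$B^T\lambda'+p^k=\tilde A^T\lambda'+E^T(\lambda^k-\lambda')+(p^k-E^T\lambda^k).$$

Since $\lambda'\in Y_{k+1}$, we have $\|Q_k\tilde A^T\lambda'\|\le1/4$. With (15) and (18), it follows that

$$\|s^k\|\le\tfrac14+6\rho\kappa+\|\nu^k\|+\tfrac18.$$

Also $g^k-s^k=Q_k(\hat p^k-p^k)$, so

$$\|g^k-s^k\|\le22\rho\kappa+\|\nu^k\|+\|\hat\nu^k\|+\tfrac14.$$

As $\|\nu^k\|+\|\hat\nu^k\|\le8\omega$, we get $\|r^k\|\le\|g^k\|+\|\hat\nu^k\|\le\Gamma$. Thus $|\mathcal G|\ge K/2$.

(4) *Averaging.* The vectors $g^k$ are mutually orthogonal, because $g^k\in V_{k+1}\cap V_k^\perp$. By (14),

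$$\Big\|\sum_{k\in\mathcal G}r^k\Big\|\le\Big(\sum_{k\in\mathcal G}\|g^k\|^2\Big)^{1/2}+2\sqrt K\,\omega\le\sqrt K\,(\Gamma+5\omega).$$

Consequently, by (8),

$$\frac1{|\mathcal G|}\Big\|\sum_{k\in\mathcal G}r^k\Big\|\le\frac2{\sqrt K}+\frac{224\rho\Lambda}{K^{3/2}}+\frac{84\rho}{\sqrt{\beta K}}\le\frac12.\tag{19}$$

Finally, (9) and (15) give $\|\Pi_kA^T\mu^k\|\le3/8$ and $c(x)^T\mu^k\ge-1/4$. Hence the mean of the $\mu^k$ over $k\in\mathcal G$ satisfies (7), and $x$ is terminal. □

**Theorem 5.** *Suppose that (H 3.1) and (H 3.2) hold. The iterates of Algorithm 1 are feasible, $F$ does not increase along them, and with probability one the algorithm stops at an $\varepsilon$-stationary point. In expectation it uses*

$$O\Big(m+\frac{mT}{\rho}\Big)\ \text{computed gradients and}\quad O\big(m(\rho\Lambda)^{2/3}(T+m^{1/3})\big)\ \text{further values},\tag{20}$$

*with absolute constants. For $\rho=m^{1/3}$ the first number is $O(M)$. If also $n\ge m^{2/3}$, the expected cost of either version is $O(M)$.*

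*Proof.* Feasibility and monotonicity follow from Lemma 3. By the same lemma, at most $100T$ trials return a direction, and these directions have total length at most $10T$.

Every trial starts with $\|x-\bar x\|\le\rho$. By Lemma 4, the expected number of trials at nonterminal points is at most $200T$. A trial at a terminal point is immediately preceded by a coin toss at that point, and heads would have stopped the algorithm. So the expected number of these trials is at most $m^{1/3}$. In particular, the algorithm stops almost surely, and it does so at a terminal point.

The distance test in Step 3 succeeds at most $10T/\rho$ times. Hence the expected number of executions of Step 1 is at most

$$1+m^{-1/3}(200T+m^{1/3})+10T/\rho\le2+210T/\rho.$$

Each execution uses $m$ computed gradients. A trial uses at most $2\beta K=O(\rho^2+K)=O(m^{2/3})$ computed gradients and at most $(2K+1)m$ further values. This proves (20). For $\rho=m^{1/3}$, the second number in (20) is $O(m^{5/9}\Lambda^{2/3}M)=O(m^{2/3}M)$. □

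## 4. Optimality of the Rate

Let $\mathcal P$ be the class of problems (1) with $J=\emptyset$ and $x^0=0$ that satisfy (H 3.1) and (H 3.2), for given $m,n,L,\Delta$. An algorithm chooses each query, and finally its output, as a measurable function of the previous answers and a random seed. It *succeeds* if its output lies within distance $\varepsilon/L$ of an $\varepsilon$-stationary point.

This weak notion of success includes the usual stopping test on $\|d\|$. Indeed, if $d$ solves (3) with $H$ equal to $L$ times the identity, and $\|d\|\le\varepsilon/(2L)$, then the multiplier of (3) satisfies (2) at $x+d$.

We add the following assumptions, where $C_0$ is a sufficiently large absolute constant.

(H 4.1) $m\ge2$ and $T\ge C_0$.

(H 4.2) $n\ge C_0M\ln M$.

Below, $\gamma>0$ is a sufficiently small absolute constant. The letters $C$ and $L_0\ge1$ denote absolute constants that do not depend on $\gamma$, and $C_0$ is chosen after $\gamma$. Put

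$$N=\big\lfloor\gamma^9T/(11L_0)\big\rfloor\ge1.$$

We shall construct functions $f_i$ with $L_0$-Lipschitz gradients and $F(0)-\inf F\le11N/\gamma$. For such functions, call $x$ *critical* if some $\lambda\in\Sigma$ satisfies

$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\gamma^4,\qquad\sum_i\lambda_if_i(x)\ge F(x)-\gamma^4.\tag{21}$$

With $\alpha=L_0\varepsilon/(L\gamma^4)$, the functions $(L\alpha^2/L_0)f_i(x/\alpha)$ define a problem in $\mathcal P$. A successful output for that problem, divided by $\alpha$, lies within distance $1$ of a critical point. It is therefore enough to bound the cost of finding such a point.

We use two standard estimates [23, 24]. If $v$ is uniform on the unit sphere of $R^d$, or Gaussian with independent $N(0,1/d)$ entries, then

$$\Pr(v^Ta\ge\tau)\le e^{-d\tau^2/2}\qquad(\|a\|\le1,\ \tau>0).\tag{22}$$

A $d\times d'$ matrix with $d'\le d$ and independent $N(0,1/d)$ entries has all singular values within $\sqrt{d'/d}+\tau$ of $1$, with probability at least $1-2e^{-d\tau^2/2}$.

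### 4.1. A chain of gates

Both lower bounds use functions $f_i=f_0+h_i$ with a common part $f_0$. This part has $N$ hidden coordinates $y_t$. The coordinate $y_t$ becomes visible only after a second hidden vector $w_t$ has been partly found.

Write $x=(u,\xi,\zeta)$, where $u,\xi\in R^{n_1}$ and $n_1=\lfloor n/3\rfloor$. Let $s\ge1$ be an integer with $sN\le M$, and set

$$r=\sqrt s/\gamma,\qquad R=\gamma^{-3}r\sqrt N.$$

The data of $f_0$ are lengths $\ell_t\in\{4,3r\}$, orthonormal vectors $v_t\in R^{n_1}$, and vectors $w_t\in R^{n_1}$ with $\|w_t\|\le2$, for $t=1,\dots,N$.

Fix a smooth function $\varphi$ on $[0,\infty)$ with $0\le\varphi'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. The map $\pi(\xi)=R\varphi(\|\xi\|/R)\,\xi/\|\xi\|$ is $1$-Lipschitz, is bounded by $2R$, equals $\xi$ for $\|\xi\|\le R$, and has a $(C/R)$-Lipschitz derivative. Put $y_t=v_t^T\pi(\xi)$. Define $q_t$ by

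$$q_t(0)=0,\qquad q_t'(\tau)=\operatorname{sign}(\tau-\ell_t)\min\big\{1,\operatorname{dist}(\tau,[-1,1]\cup\{\ell_t\})\big\}.\tag{23}$$

The gradient of $\sum_tq_t$ vanishes exactly on the boxes

$$Z_\sigma=\{y:\ |y_t|\le1\text{ if }\sigma_t=0,\ \ y_t=\ell_t\text{ if }\sigma_t=1\},\qquad\sigma\in\{0,1\}^N.$$

Distinct boxes are at distance at least $3$. Fix a smooth function $\chi:R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and put

$$\phi_\sigma=\chi\big(\|u\|^2+\operatorname{dist}(y,Z_\sigma)^2\big).$$

These functions have disjoint supports. The *core* of $\sigma$ is the open set where the argument of $\chi$ is less than $1/2$.

For $\sigma\ne(1,\dots,1)$, let $t(\sigma)$ be the position of the first zero. Let $\sigma^t$ consist of $t-1$ ones followed by zeros, and write $\phi_t=\phi_{\sigma^t}$. Put $\psi_\sigma(u)=(w_t^Tu-\gamma/4)_+^2$ if $\sigma=\sigma^t$ for some $t\le N$, and $\psi_\sigma=1$ otherwise. Define

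$$f_0(x)=\sum_{t=1}^Nq_t(y_t)+\frac12\Big(\|\xi\|-\frac R2\Big)_+^2+\frac12\|u\|^2-\gamma\sum_{\sigma\ne(1,\dots,1)}\phi_\sigma\,\psi_\sigma(u)\,y_{t(\sigma)}.\tag{24}$$

The squared distance to a convex set has a $2$-Lipschitz gradient, and on the support of $\phi_\sigma$ we have $\|u\|\le1$ and $|y_{t(\sigma)}|\le2$. So the last term of (24), as a function of $(u,y)$, has value, gradient and gradient Lipschitz constant bounded by $C\gamma$.

A function of $(u,y)$ with a $C$-Lipschitz gradient and with $y$-gradient bounded by $CR$ has an $O(1)$-Lipschitz gradient in $x$, by the chain rule. Hence $\nabla f_0$ is $C$-Lipschitz. Also

$$f_0(0)=0,\qquad f_0\ge-\sum_t\ell_t-C\gamma.\tag{25}$$

**Lemma 6.** *Let $h$ be a $C^1$ function with $\nabla_\xi h=0$ on every core. Suppose that at $x$*

$$\|\nabla(f_0+h)\|\le\gamma^4,\qquad\|u\|\le\tfrac12,\qquad\|\nabla_\xi h\|\le\tfrac1{16},\qquad y_N<3.$$

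*Then $x$ lies in the core of $\sigma^t$ for some $t\le N$, and*

$$w_t^Tu\le\gamma/2,\qquad\|u+\nabla_uh(x)\|\le3\gamma^2.\tag{26}$$

*Proof.* Let $\Phi(\xi)$ be the sum of the first two terms of (24). Then $\|\nabla\Phi(\xi)\|\le1/16+C\gamma\le1/8$. The first term has gradient of norm at most $\sqrt N$, so $\|\xi\|\le R/2+\sqrt N+1<R$. Thus $\pi$ is the identity near $\xi$, and

$$\nabla\Phi(\xi)=\sum_tq_t'(y_t)v_t+\theta\xi,$$

where $\theta\ge0$, and $\theta=0$ unless $\|\xi\|>R/2$. Write $q'=(q_t'(y_t))_t$. Splitting along the span of the $v_t$ and its complement gives

$$\|q'+\theta y\|\le\tfrac18,\qquad\theta\Big\|\xi-\sum_ty_tv_t\Big\|\le\tfrac18.$$

Outside $(-2,\ell_t+1)$ we have $q_t'(\tau)=\operatorname{sign}\tau$. The first inequality therefore implies $|y_t|\le4r$ for all $t$, so $\|y\|\le R/4$. The second then implies $\theta\le1/(2R)$. It follows that $\|q'\|\le1/4$.

By (23), $\operatorname{dist}(y,Z_\sigma)\le1/4$ for some $\sigma$, so $x$ lies in the core of $\sigma$. Since $y_N<3$, we have $\sigma\ne(1,\dots,1)$. Let $t=t(\sigma)$. Then $|y_t|\le2$ and $q_t'(y_t)\le0$. Differentiating $f_0+h$ with respect to $\xi$ along $v_t$, and using $R\ge\gamma^{-4}$, we obtain

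$$-\gamma^4\le q_t'(y_t)+\theta y_t-\gamma\psi_\sigma(u)\le\gamma^4-\gamma\psi_\sigma(u).$$

Hence $\psi_\sigma(u)\le2\gamma^3\le\gamma^2/16$. This forces $\sigma=\sigma^t$ and $w_t^Tu\le\gamma/2$. Finally,

$$\|\nabla_uf_0-u\|=2\gamma\,(w_t^Tu-\gamma/4)_+\,|y_t|\,\|w_t\|\le2\gamma^2,$$

which gives the second inequality in (26). □

For $0\le k\le N$, a superscript $(k)$ on a function means that $y_{k+1},\dots,y_N$ are replaced by zero in its formula. The function $f_0^{(k)}$ does not involve $v_t$ or $w_t$ for $t>k$. We call $x$ *blind at level $k$* if $k=N$, or if

$$|v_t^T\pi(\xi)|<1\ \text{ for all }t>k,\qquad\text{and}\qquad w_{k+1}^Tu<\gamma/4\ \text{ or }\ \|u\|>1.\tag{27}$$

**Lemma 7.** *If $x$ is blind at level $k$, then near $x$ we have $f_0=f_0^{(k)}$ and $\phi_\sigma=\phi_\sigma^{(k)}$ for all $\sigma$.*

*Proof.* Let $t>k$, so that $|y_t|<1$ and $q_t(y_t)=0$ near $x$. If $\sigma_t=0$, then $\operatorname{dist}(y,Z_\sigma)$ does not depend on $y_t\in(-1,1)$. If $\sigma_t=1$, then $\phi_\sigma=\phi_\sigma^{(k)}=0$ near $x$. The only remaining term of (24) that could change is the one with $\sigma=\sigma^{k+1}$. By (27), $\phi_\sigma\psi_\sigma$ vanishes near $x$ for this $\sigma$. □

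### 4.2. The lower bound for randomized algorithms

Each $w_t$ will be spread over $s$ functions whose gradients have size $\sqrt s$. After about $m/s$ gates, all functions have been used. A long coordinate then gives their gradients room to turn, and the functions are used again.

Let

$$s=\max\Big\{\big\lfloor(m-1)^{2/3}\big\rfloor,\Big\lfloor\frac{m-1}N\Big\rfloor\Big\},\qquad p=\Big\lfloor\frac{m-1}s\Big\rfloor.\tag{28}$$

Then $sN\le M$, and $sN\ge c_1M$ for some $c_1>0$ depending only on $\gamma$. Choose disjoint sets $S_1,\dots,S_p\subseteq\{1,\dots,m-1\}$ of size $s$, and extend them periodically by $S_{t+p}=S_t$. Put $e(t)=\lceil t/p\rceil$.

Call $t$ *long* if $p$ divides $t$ and $t<N$. Set $\ell_t=3r$ for long $t$, and $\ell_t=4$ otherwise. By (28), either $p\ge N$ and no index is long, or $p\ge\sqrt s/2$. In both cases

$$\sum_t\ell_t\le4N+6N/\gamma.\tag{29}$$

For $1\le e\le e(N)$, let $W_e$ be the convex set of those $y$ whose first $e-1$ long coordinates equal $3r$ and whose other long coordinates lie in $[-1,1]$. Put

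$$\chi_e=\chi\Big(\frac{\|u\|^2+\operatorname{dist}(y,W_e)^2}{r^2}\Big).$$

Distinct sets $W_e$ are at distance at least $3r-1$, so the $\chi_e$ have disjoint supports. Each box $Z_\sigma$ is either contained in $W_e$ or at distance at least $3r-1$ from it. Thus $\chi_e$ is constant on every core, and $\chi_{e(t)}=1$ on the core of $\sigma^t$.

Given vectors $w_{t,i}\in R^{n_1}$ for $t\le N$ and $i\in S_t$, define

$$w_t=\frac1{\sqrt s}\sum_{i\in S_t}w_{t,i},\qquad h_i=\sum_{t:\,i\in S_t}\big(\gamma\phi_t-\sqrt s\,\chi_{e(t)}\,w_{t,i}^Tu\big),\qquad f_i=f_0+h_i.\tag{30}$$

Note that $h_m=0$.

**Lemma 8.** *Suppose that the matrix with the $sN$ columns $w_{t,i}$ has all singular values in $[1/2,2]$. Then the functions (30) have $L_0$-Lipschitz gradients, $F(0)-\inf F\le11N/\gamma$, and every critical point has $y_N\ge3$.*

*Proof.* The hypothesis gives $\|w_{t,i}\|\le2$ and $\|w_t\|\le2$. As a function of $(u,y)$, $\chi_e$ has a gradient that is bounded by $C/r$ and is $(C/r^2)$-Lipschitz. On its support, $\|u\|\le r$. Since $\sqrt s=\gamma r$, the function $\sqrt s\,\chi_ew_{t,i}^Tu$ has a $C\gamma$-Lipschitz gradient, and its $y$-gradient is bounded by $C\gamma r$. Smoothness follows, because the supports are disjoint and each $i$ belongs to at most one $S_t$ with a given value of $e(t)$. The gap bound follows from $F(0)=\gamma$, $F\ge f_m=f_0$, (25) and (29).

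Let $(x,\lambda)$ satisfy (21). Put $h=\sum_i\lambda_ih_i$ and $\lambda(S)=\sum_{i\in S}\lambda_i$, and let

$$a=\sqrt s\sum_t\chi_{e(t)}(x)\sum_{i\in S_t}\lambda_iw_{t,i}.$$

Then

$$h(x)=\gamma\sum_t\phi_t(x)\lambda(S_t)-a^Tu,\qquad\|\nabla h(x)+(a,0,0)\|\le C\gamma(1+\|u\|).\tag{31}$$

The second condition in (21) gives $h(x)\ge h_m(x)-\gamma^4=-\gamma^4$, so $a^Tu\le2\gamma$. The first gives $\|u-a\|\le C\gamma(1+\|u\|)$. Hence $\|u\|^2\le2\gamma+C\gamma(1+\|u\|)\|u\|$, and therefore

$$\|u\|\le C\sqrt\gamma,\qquad\|a\|\le C\sqrt\gamma.\tag{32}$$

Suppose that $y_N<3$. By (31) and (32), Lemma 6 applies and places $x$ in the core of some $\sigma^t$. There $\nabla_uh=-a$, so by (26)

$$a^Tu\ge-\tfrac14\|u-a\|^2\ge-3\gamma^4.$$

The mean of $h_i(x)$ over $i\in S_t$ is $\gamma-w_t^Tu\ge\gamma/2$. Thus (21) and (31) give $\gamma\lambda(S_t)\ge\gamma/2-4\gamma^4$, and so $\lambda(S_t)\ge1/4$. The bound on the least singular value now yields

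$$\|a\|\ge\frac{\sqrt s}2\Big(\sum_{i\in S_t}\lambda_i^2\Big)^{1/2}\ge\frac{\lambda(S_t)}2\ge\frac18.$$

For small $\gamma$ this contradicts (32). □

For the probability estimates, put $\delta_0=3M\exp(-\gamma^8n/(64M))$. For large $C_0$, (H 4.2) implies

$$n_1\ge n/4,\qquad n_1-N\ge n/8,\qquad(nM^2+1)\,\delta_0\le1/16.\tag{33}$$

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. Suppose that (H 4.1) and (H 4.2) hold, and that a randomized algorithm succeeds with probability at least $1/2$ on every problem in $\mathcal P$. Then its expected cost on some problem in $\mathcal P$ is at least $c_0M$.*

*Proof.* Put $G=\gamma^2sN/4096$, and suppose that the expected cost is at most $G/8$ on every problem. Stop the algorithm, with output $0$, before its cost would exceed $G$. By Markov's inequality, it still succeeds with probability at least $3/8$ on every problem. We show that this is impossible. Since $sN\ge c_1M$, the theorem will follow.

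Choose $(v_1,\dots,v_N)$ uniformly among orthonormal systems. Independently, choose all entries of all $w_{t,i}$ as independent $N(0,1/n_1)$ variables. By (H 4.2), the hypothesis of Lemma 8 holds with probability at least $1/2$. We do not condition on this event until the end.

(1) *A simulated run.* The simulation keeps a level $k$, initially $0$, and subspaces $U_{t,i}\subseteq R^{n_1}$, initially $\{0\}$, with orthogonal projectors $P_{t,i}$. The revealed data are the vectors $v_t$ and $w_{t,i}$ for $t\le k$, and all vectors $P_{t,i}w_{t,i}$. Write

$$\hat w_t=\frac1{\sqrt s}\sum_{i\in S_t}P_{t,i}w_{t,i}.$$

Consider a query to $f_i$ at $x$. There is at most one $t>k$ such that $i\in S_t$ and $x$ lies in the support of $\chi_{e(t)}^{(k)}$, and the revealed data determine it. If it exists, enlarge $U_{t,i}$: add $u$ to it for a value query, and replace it by $R^{n_1}$ for a gradient query. Then answer the query using $f_i^{(k)}$. This answer is a function of the updated revealed data. Afterwards, increase $k$ by one for as long as $k<N$ and $\|\hat w_{k+1}\|\ge\gamma/8$. The vectors $\hat w_t$ with $t\le k$ are never changed again.

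All choices depend only on the seed and the revealed data. By induction, given these, each $v_t$ with $t>k$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_k$. Likewise, the vectors $w_{t,i}-P_{t,i}w_{t,i}$ with $t>k$ are independent centered Gaussian vectors on $U_{t,i}^\perp$, with variance $1/n_1$ in each direction.

(2) *The simulation is rarely wrong.* Consider a query point or the output, at a level $k<N$. If $\|u\|\le1$, then $\hat w_{k+1}^Tu<\gamma/8$, and $(w_{k+1}-\hat w_{k+1})^Tu$ is conditionally a centered Gaussian variable of variance at most $1/n_1$. Also $\|\pi(\xi)\|\le2R$ and $R^2\le\gamma^{-8}M$. By (22) and (33), the conditional probability that the point is not blind is at most

$$2Ne^{-(n_1-N)/(8R^2)}+e^{-\gamma^2n_1/128}\le\delta_0.$$

There are at most $nG+1$ such points. So with probability at least $15/16$, all of them are blind at their levels.

Near a blind point we have $\chi_e=\chi_e^{(k)}$, by the argument used for $\phi_\sigma$ in Lemma 7. Hence $f_i=f_i^{(k)}$ there. On this event, the simulated run and the true run coincide.

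(3) *The simulation rarely reaches level $N$.* Enlarging $U_{t,i}$ by $j$ dimensions adds to $\hat w_t$ a conditionally centered vector of mean square $j/(sn_1)$. Therefore a query increases $\sum_t\|\hat w_t\|^2$, in conditional expectation, by at most $4/s$ times its cost. The number of queries is bounded, so at the end

$$\mathbb E\sum_t\|\hat w_t\|^2\le\frac{4G}s=\frac{\gamma^2N}{1024}.$$

If level $N$ is reached, the sum is at least $\gamma^2N/64$. This has probability at most $1/16$.

By (2) and (3), with probability at least $7/8$ the true output is blind at a level $k<N$, and so has $|y_N|<1$. Conditionally on the hypothesis of Lemma 8, this probability is at least $3/4$. Hence some fixed choice of the vectors satisfies that hypothesis and gives $|y_N|<1$ with probability at least $3/4$. Since $y_N$ is $1$-Lipschitz in $x$, such an output is at distance more than $2$ from every critical point. The success probability on the corresponding problem is at most $1/4$, a contradiction. □

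## 5. Deterministic Algorithms

We now use (24) with $s=1$ and all $\ell_t=4$. By (H 4.2), the block $\zeta$ has at least $m$ coordinates. Let $\bar\zeta$ be the mean of the first $m$ of them. Given vectors $w_{t,i}\in R^{n_1}$ for all $t\le N$ and $i\le m$, define

$$h_i=\sqrt m\,(\zeta_i-\bar\zeta)-\gamma\sum_{t=1}^N\phi_t\,w_{t,i}^Tu,\qquad f_i=f_0+h_i.\tag{34}$$

The first term forces the multiplier to be nearly uniform.

**Lemma 10.** *Suppose that $\|w_t\|=1$, $\|w_{t,i}\|\le1$ and $\frac1m\sum_iw_t^Tw_{t,i}\ge3/4$ for all $t$. Then the functions (34) have all the properties listed in the conclusion of Lemma 8.*

*Proof.* The second term of $h_i$ has value, gradient and gradient Lipschitz constant bounded by $C\gamma$, and the first term is linear. This gives smoothness. Also $F(0)=0$ and $F\ge\frac1m\sum_if_i\ge-4N-C\gamma$.

Let $(x,\lambda)$ satisfy (21), and put $h=\sum_i\lambda_ih_i$. The $\zeta$-component of the gradient gives

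$$\sum_i\Big|\lambda_i-\frac1m\Big|\le\Big(m\sum_i\Big(\lambda_i-\frac1m\Big)^2\Big)^{1/2}\le\gamma^4.$$

The $u$-component gives $\|u\|\le C\gamma$. If $y_N<3$, then Lemma 6 provides $t$ with $w_t^Tu\le\gamma/2$ and $\|u-\gamma\sum_i\lambda_iw_{t,i}\|\le3\gamma^2$. The last inequality implies

$$w_t^Tu\ge\gamma\big(\tfrac34-\gamma^4\big)-3\gamma^2>\gamma/2,$$

a contradiction. □

**Theorem 11.** *There is an absolute constant $c_0'>0$ such that, under (H 4.1) and (H 4.2), every deterministic algorithm that succeeds on all problems in $\mathcal P$ has cost at least $c_0'mT$ on one of them.*

*Proof.* For $m<64$ this follows from Theorem 9. Let $m\ge64$. We answer the queries in phases $k=0,\dots,N-1$. At the start of phase $k$, the vectors $v_t$, $w_t$ and $w_{t,i}$ have been fixed for $t\le k$.

During phase $k$ we answer using $f_i^{(k)}$, with $w_{k+1,i}$ replaced by zero. This requires only fixed vectors, since $\phi_t^{(k)}=0$ for $t>k+1$. The phase ends just before a query that would raise its cost above $m/32$, or when the algorithm stops. In the latter case the output is counted among the points of the phase, and the remaining phases are empty.

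At the end of phase $k$, let $U_i=R^{n_1}$ if a gradient of $f_i$ was requested in this phase. Otherwise let $U_i$ be the span of the $u$-components of the value queries to $f_i$ in this phase. Let $P_i$ be the orthogonal projector onto $U_i$. By (33), $\sum_i\dim U_i\le n_1m/8$. So a uniform unit vector $w$ satisfies

$$\frac1m\sum_i\|P_iw\|^2\le\frac14$$

with probability at least $1/2$. By (22) and (33), with probability at least $15/16$ it also satisfies $w^Tu<\gamma/4$ at all points of the phase with $\|u\|\le1$. Fix a vector $w$ with both properties, and put

$$w_{k+1}=w,\qquad w_{k+1,i}=w-P_iw.$$

These vectors satisfy the hypothesis of Lemma 10. Again by (22) and (33), there is a unit vector $v_{k+1}$, orthogonal to $v_1,\dots,v_k$, with $|v_{k+1}^T\pi(\xi)|<1$ at all points of phases $0,\dots,k$. Fix it.

For the resulting functions, every point of phase $k$ is blind at level $k$. Moreover, $w_{k+1,i}^Tu=0$ at each value query to $f_i$ in that phase, and $w_{k+1,i}=0$ if a gradient of $f_i$ was requested in it. By Lemma 7, all our answers were correct.

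If the algorithm stopped during one of the $N$ phases, its output has $|y_N|<1$, and it fails by Lemma 10. Otherwise each phase had cost at least $m/32-1\ge m/64$. The total cost is then at least $mN/64\ge c_0'mT$. □

**Corollary 12.** *Under (H 4.1) and (H 4.2), the least worst-case cost of succeeding on $\mathcal P$ is*

$$\Theta\Big(m+m^{2/3}\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ for randomized algorithms},\qquad\Theta\Big(m\,\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ for deterministic algorithms},$$

*where randomized cost is measured in expectation. For algorithms that use only function values, the least worst-case number of values is $n$ times the respective quantity, up to absolute constants.*

*Proof.* Theorems 9 and 11 give the lower bounds, and Theorem 5 gives the randomized upper bound. For the deterministic upper bound, compute all $a_i(x)$ at every iterate. Stop if $x$ is terminal, and otherwise solve (10) on $R^n$ with $a_i(x)$ in place of $\hat a_i^k$. The corresponding set (9) is empty, so the proof of Lemma 3 applies, and there are at most $100T+1$ iterations. Both algorithms have derivative-free versions of the same cost. □

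The price $1/n$ in (5) can be interpreted as making function values free in a dimension-independent theory. If the number of values used by an algorithm is bounded independently of $n$, then for large $n$ the lower bounds apply to its number of gradients alone.

## 6. Concluding Remarks

We have determined, up to absolute constants, the evaluation cost of nonconvex finite minimax problems in high dimension. The classical SQP subproblem gives an optimal deterministic method. A stored Jacobian and sampled corrections lower the leading term from $m$ to $m^{2/3}$ gradients for each decrease of order $\varepsilon^2/L$, and no randomized method does better.

The results concern worst-case evaluation counts. The constants have not been optimized, and no numerical experiments are reported. The iterates are feasible, but the points used in difference quotients need not be. Equality constraints and local superlinear convergence are not treated.

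With $\rho=m^{1/3}$, a trial uses $O(m^{2/9}\Lambda^{2/3})$ evaluations of the whole vector $(f_1,\dots,f_m)$, whereas a classical iteration uses one. We do not know whether this overhead is necessary. The optimal cost when (H 4.2) fails is also not determined here.
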